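# The price of not knowing the prior in thresholding 1-bit compressed sensing: $\ell_1$ reconstruction at high rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholds allow a sparse signal to be reconstructed from 1-bit measurements, scale included, by $\ell_1$ minimization. The best threshold depends on the distribution of the signal, and Xu and Kabashima proposed to tune it from the frequency of positive outputs. We determine how well such tuning can work. The setting is a Gaussian $M\times N$ matrix, an i.i.d. signal of finite variance, the $\ell_1$ decoder, and the limit $N\to\infty$, $M/N\to\infty$. We prove that every causal threshold rule that does not look at the matrix loses, in the worst case over priors, a factor of at least $R_*\approx2.892$ in squared error against the best constant threshold. A random threshold with two levels loses at most $R_*$ for every prior and every sparsity, and no other threshold distribution does so. Among constant multiples of the signal amplitude, the smallest worst-case loss is $e^{3/e}\approx3.015$, attained when about $85.3\%$ of the outputs are positive.

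## 1. Introduction

Compressed sensing (CS) recovers a sparse vector $x^0\in\mathbb R^N$ from linear measurements $\Phi x^0\in\mathbb R^M$ [1]. In 1-bit CS only the signs of the measurements are stored [2], and the amplitude of the signal disappears. Knudson, Saab and Ward [3] restored it by adding known thresholds:

$$y=\operatorname{sign}(\Phi x^0+\lambda).\tag{1}$$

The signal can then be estimated by the linear program

$$\hat x\in\operatorname{argmin}\{\|x\|_1:\ y_\mu((\Phi x)_\mu+\lambda_\mu)\ge0,\ \mu=1,\dots,M\}.\tag{2}$$

Xu and Kabashima [4] analyzed (2) for Bernoulli–Gaussian signals with the replica method. They found that a tuned constant threshold beats tuned Gaussian thresholds. In their examples the best constant makes $75\%$ to $85\%$ of the outputs positive. Since the prior is rarely known, they proposed to steer the threshold toward a target frequency in this range. They left improvements of this algorithm as future work.

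How close can any rule of this kind come to a threshold tuned with knowledge of the prior? The optimal error rates of 1-bit CS are now understood up to constant or logarithmic factors [5–7], which is too coarse to answer this. Exact asymptotics are known for Bayes-optimal decoding [8]. For $\ell_1$ decoding with zero thresholds, the decay of the error for large $M/N$ was computed by the replica method [9]. Threshold design has also been studied for linear decoders [10] and for scalar mean estimation [11]. We know of no earlier bound on the cost of tuning the thresholds of (2) without the prior.

We compute this cost exactly when $M/N\to\infty$. The table gives the worst-case ratio of the squared error to that of optimally tuned thresholds. Thresholds are in units of the root mean square of the signal.

| Thresholds | Worst-case ratio |
|---|---|
| Centered Gaussian, any variance | at least $32\pi/e^3\approx5.005$ |
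| Best constant, $\sqrt{3/e}$ | $e^{3/e}\approx3.015$ |
| $1.322$ with probability $0.707$, otherwise $0$ | $R_*\approx2.892$ |
| Any causal rule that ignores the matrix | at least $R_*$ |

Thus a target frequency close to the $0.85$ of [4] is the best one. Randomization strictly improves on it, and the largest possible improvement is about $0.18$ dB.

Section 2 formulates the problem. Section 3 gives the asymptotic error and examines two extreme priors. Section 4 proves the lower bound and constructs the optimal rule, and Section 5 concludes. The longer derivations are in the appendices.

## 2. Problem set up

The entries of $x^0$ are independent with law

$$P=(1-\rho)\delta_0+\rho\tilde P,\qquad 0<\rho\le1,$$

where $\tilde P$ has no atom at zero and a finite second moment. We call any such $P$ a *prior*. For $\tilde x\sim\tilde P$ put

$$\kappa=\frac{\mathbb E|\tilde x|}{(\mathbb E\tilde x^2)^{1/2}}\in(0,1],\qquad c=\kappa\sqrt\rho .$$

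The matrix $\Phi$ is independent of $x^0$ and has independent $\mathcal N(0,1/N)$ entries. We write $r=\|x^0\|/\sqrt N$ and $\alpha=M/N$.

A *feedback rule* chooses $\lambda_\mu$ as a measurable function of $N$, $M$, an independent random seed, $r$, and $(\Phi x^0)_1,\dots,(\Phi x^0)_{\mu-1}$. This covers both strategies of [4] and its adaptive algorithm. Allowing access to $r$ and to the unquantized past strengthens our lower bound. The rules we construct use only the output bits.

Limits in $N$ are taken along an arbitrary sequence with $N\to\infty$ and $\alpha\to\infty$, where $\alpha$ may grow as slowly as one wishes. For any measurable choice of $\hat x$ in (2), performance is measured by

$$\mathrm{Err}=\alpha^2\,\|\hat x-x^0\|^2/\|x^0\|^2 .$$

Let $\ell_\mu=\lambda_\mu/r$, and let $\nu_M$ be the empirical distribution of $|\ell_1|,\dots,|\ell_M|$. A *threshold law* is a probability measure on $[0,\infty]$. These laws form a compact space under weak convergence. A law is *degenerate* if it gives no mass to $(0,\infty)$.

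Throughout, $Z$ is standard normal with density $\varphi$, $H(t)=\mathbb P(Z>t)$, and $t_\pm=\max(\pm t,0)$. Integrands with a Gaussian factor in $\ell$ are zero at $\ell=\infty$.

## 3. Analysis

### 3.1. Method

A feedback rule sees each row of $\Phi$ only through its component along $x^0$. The remaining part of the matrix is therefore Gaussian even after conditioning on all thresholds and outputs. This lets us use Gordon's comparison inequality [12,13] in place of replicas.

Two order parameters describe the rescaled error: the shrinkage $a$ along $x^0$, and the length $b$ of the orthogonal part. The thresholds enter through

$$K_\nu(a,b)=\frac13\int\varphi(\ell)\,\mathbb E|a\ell+bZ|^3\,\nu(d\ell).\tag{3}$$

For nondegenerate $\nu$, the function $K_\nu^{1/3}$ is a strictly convex norm on $\mathbb R^2$, because it is an $L^3$ norm composed with an injective linear map.

The prior enters through three functions of $\tau>0$:

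$$\begin{aligned}D(\tau)&=\rho(1+\tau^2)+(1-\rho)\,\mathbb E(|Z|-\tau)_+^2,\\ S(\tau)&=\rho+2(1-\rho)H(\tau),\qquad d(\tau)=\sqrt{D(\tau)-c^2\tau^2}.\end{aligned}$$

The convex function $D$ is familiar from the phase transition of unquantized $\ell_1$ recovery [14]. The function $S$ is nonincreasing. The function $d$ is convex, being the Euclidean norm of the nonnegative convex functions $\sqrt\rho$, $\sqrt{\rho-c^2}\,\tau$ and $\sqrt{1-\rho}\,\|(|Z|-\tau)_+\|_{L^2}$. Gaussian integration by parts gives

$$\tau D'/2=D-S,\qquad d-\tau d'=S/d.\tag{4}$$

In particular, $d/\tau$ is strictly decreasing.

### 3.2. Resulting equations

For nondegenerate $\nu$, consider the saddle point equations

$$\partial_a\sqrt{K_\nu}=c\tau,\qquad \partial_b\sqrt{K_\nu}=d(\tau),\qquad \sqrt{K_\nu}=\frac{b\,S(\tau)}{d(\tau)}.\tag{5}$$

**Theorem 1.** *For nondegenerate $\nu$, (5) has a unique solution with $a,b,\tau>0$. Put $\mathcal E(\nu,P)=a^2+b^2$, and put $\mathcal E(\nu,P)=\infty$ for degenerate $\nu$. Fix a prior $P$ and a feedback rule, and let $N,\alpha\to\infty$. If $\nu_M$ converges in distribution to a possibly random law $\nu$, then $\mathrm{Err}$ converges in distribution in $[0,\infty]$ to $\mathcal E(\nu,P)$.*

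The proof is in Appendix A. Note that $\mathcal E$ depends on $P$ only through $\rho$ and $\kappa$.

To compare threshold laws, we put (5) in polar form. Write

$$(a,b)=W(\cos\beta,\sin\beta),\qquad (c\tau,d)=\sqrt D\,(\cos\theta,\sin\theta),\qquad \zeta=D/S,$$

so that $\mathcal E=W^2$ and $\beta,\theta\in(0,\pi/2)$. Define

$$k_j(\beta)=\int e^{-\ell^2/2}\,\mathbb E|\ell\cos\beta+Z\sin\beta|^j\,\nu(d\ell),\qquad m_j(u)=\mathbb E|u+Z|^j .$$

We have $k_1\le1$, because $e^{-\ell^2}(1+\ell^2)\le1$. With $n_0=\sqrt{2/\pi}$ and $p(u)=\mathbb P(|Z|<u)$, direct integration gives, for $u\ge0$,

$$m_1=up+n_0e^{-u^2/2},\quad m_3=(u^2+2)m_1+up,\quad m_3'=3(um_1+p),\quad m_3''=6m_1.\tag{6}$$

**Lemma 1.** *At the solution of (5),*

$$W=\frac{\sqrt{2\pi}\,S}{k_1(\beta)}=\frac{4\sqrt{2\pi}}3\,\frac{D\cos^2(\theta-\beta)}{k_3(\beta)}\ \ge\ \frac{4\sqrt{2\pi}}3\,\frac{D}{k_3(\theta)},\tag{7}$$

$$\cot\beta=\frac{3S-2d^2}{2c\tau d}=\frac1{2c}\Big(\frac d\tau-3d'\Big),\tag{8}$$

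$$\cot\theta=\frac{c\tau}d=\frac{\int e^{-\ell^2/2}\,\ell\, m_3'(\ell\cot\beta)\,\nu(d\ell)}{6\int e^{-\ell^2/2}\,m_1(\ell\cot\beta)\,\nu(d\ell)}.\tag{9}$$

*Hence, for a fixed prior, $\beta$ is an increasing function of $\tau$ and $\theta$ is a decreasing function of $\tau$. Neither function depends on $\nu$.*

*Proof.* Integration by parts gives $\partial_b\mathbb E|a\ell+bZ|^3=6b\,\mathbb E|a\ell+bZ|$. By (5), $\partial_bK_\nu=2bS$, which yields the first equality in (7). The ratio of the first two equations of (5) is (9).

Euler's identity for $\sqrt{K_\nu}$ reads

$$\tfrac32\sqrt{K_\nu}=c\tau a+db=W\sqrt D\cos(\theta-\beta).$$

Squaring gives the second equality in (7). Substituting the third equation of (5) and using (4) gives (8).

At angle $\beta$, the gradient of the norm $K_\nu^{1/3}$ points in direction $\theta$. Convexity therefore gives $k_3(\theta)^{1/3}\ge k_3(\beta)^{1/3}/\cos(\theta-\beta)$, which implies the inequality in (7). The monotonicity statements hold because $d/\tau$ decreases and $d$ is convex. ∎

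From (7) and (6) we also obtain

$$\zeta\ge\frac{3k_3(\beta)}{4k_1(\beta)},\qquad\text{and}\qquad \frac{k_3(\beta)}{k_1(\beta)}\ge\ell^2\cos^2\beta+2\sin^2\beta\quad\text{if }\nu=\delta_\ell.\tag{10}$$

### 3.3. Observations on two extreme priors

We use the benchmarks

$$\mathcal E_{\rm fix}(P)=\inf_{\ell>0}\mathcal E(\delta_\ell,P),\qquad \mathcal E_{\rm opt}(P)=\inf_\nu\mathcal E(\nu,P).$$

Both are positive by (7). By Theorem 1 and compactness, no feedback rule beats $\mathcal E_{\rm opt}(P)$ asymptotically, even if it is designed for $P$.

Let $J=(3/e)^{3/2}$. This is the maximum of $\ell^3e^{-\ell^2/2}$, attained at $\ell=\sqrt3$. Define two efficiencies in $[0,1]$:

$$A(\nu)=\int e^{-\ell^2/2}\,\nu(d\ell),\qquad B(\nu)=\frac1J\int\ell^3e^{-\ell^2/2}\,\nu(d\ell).$$

For very sparse signals with equal magnitudes, the error is almost pure shrinkage and is governed by $B$. For very unequal magnitudes, it is almost orthogonal to the signal and is governed by $A$. The next proposition makes this uniform in $\nu$.

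**Proposition 1.** *For every $\varepsilon>0$ there are priors $P_A$ and $P_B$, with the same $\rho$, such that for every threshold law $\nu$,*

$$\frac{\mathcal E(\nu,P_A)}{\mathcal E_{\rm fix}(P_A)}\ge\min\{8,A(\nu)^{-2}\}-\varepsilon,\qquad \frac{\mathcal E(\nu,P_B)}{\mathcal E_{\rm fix}(P_B)}\ge\min\{8,B(\nu)^{-2}\}-\varepsilon .$$

*Proof.* We may assume that $\nu$ is nondegenerate. The error terms in the lower bounds below are uniform in $\nu$.

*The prior $P_B$.* Let $\tilde P$ be uniform on $\{\pm1\}$, so that $c^2=\rho$, and let $\rho\to0$. Then $D_0:=\inf_\tau D(\tau)\sim2\rho\ln(1/\rho)$. Indeed, the tail term of $D$ decreases in $\tau$, and at $\tau^2=2s\ln(1/\rho)$ it equals $\rho^{s+o(1)}$ for fixed $s>0$. Put $W_B=4\sqrt{2\pi}D_0/(3J)$.

Since $\mathbb E(|Z|-\tau)_+^2\le2\,\mathbb P(|Z|>\tau)/\tau^2$, we have

$$\sin^2\theta=d^2/D\le(1+2S/D)/\tau^2.\tag{11}$$

Suppose that $W\le3W_B$. Then (7) gives $S\le4D_0\to0$. So $\tau\to\infty$, and $\theta\to0$ by (11). Consequently $k_3(\theta)=JB(\nu)+o(1)$. By the inequality in (7), every $\nu$ therefore satisfies

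$$W\ge W_B\min\{3,\ (B(\nu)+o(1))^{-1}\}.$$

It remains to show that $\nu=\delta_{\sqrt3}$ gives $W\le(1+o(1))W_B$. For this law $\zeta\ge3/2$ by (10), so $D'(\tau)>0$ by (4). This means $\rho\tau>(1-\rho)\mathbb E(|Z|-\tau)_+$, which forces $\tau\to\infty$. Then $\theta\to0$ by (11). Since $m_3'\le6um_1$, (9) gives $\cot\theta\le3\cot\beta$, so $\beta\to0$ too. Hence $\zeta\to9/4$ by (7).

Eventually $S\ge D/3\ge2\rho$, so $\rho\le2H(\tau)\le e^{-\tau^2/2}$. Thus $D=\rho\tau^2/\cos^2\theta\le(1+o(1))D_0$, and (7) gives the claim.

*The prior $P_A$.* Keep the value of $\rho$ just chosen and let $\kappa\to0$. Distributions with two magnitudes suffice for this. By (8), $2d^2<3S\le3$. So $\tau$ stays bounded, and $\cot\theta\le\kappa\tau\to0$. Using $m_3'\ge3u^2$ and $k_1\le1$ in (9), we get

$$\int e^{-\ell^2/2}(\ell\cos\beta)^3\,\nu(d\ell)\le2\cot\theta\to0.\tag{12}$$

The triangle and Hölder inequalities now give $k_1(\beta)\le n_0A(\nu)+o(1)$.

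The function $3S-2D$ changes sign exactly once, from positive to negative, at a point $\tau_0$. This is because $d/\tau-3d'$ is strictly decreasing also when $c=0$. Every limit point of $\tau$ satisfies $3S\ge2D$, so $S(\tau)\ge S(\tau_0)-o(1)$. By (7),

$$W\ge\frac{\pi S(\tau_0)-o(1)}{A(\nu)+o(1)}.$$

For $\nu=\delta_\ell$ with fixed $\ell>0$, (12) gives $\beta\to\pi/2$. Then (8) gives $\tau\to\tau_0$, so $W\to\pi S(\tau_0)e^{\ell^2/2}$. Taking $\ell$ small finishes the proof. ∎

As $\varepsilon\to0$, asymptotically optimal constants must tend to $0$ for $P_A$ and to $\sqrt3$ for $P_B$. The corresponding frequencies $H(-\ell)$ of positive outputs tend to $1/2$ and to about $0.958$. The window observed in [4] for Gaussian nonzero entries therefore does not extend to all priors.

## 4. Learning algorithm for threshold and its limit

Several adaptive schemes compute each threshold from the current row of $\Phi$ and a running estimate of the signal. Kamilov et al. [15] do this by message passing, and Baraniuk et al. [16] prove exponential error decay in this way. Such schemes place a decoder inside the sensor. The algorithm of [4] needs only the output bits, and it is this matrix-free kind of adaptation that we bound.

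Define the *regret* of a threshold law by

$$\mathcal R(\nu)=\sup_P\ \mathcal E(\nu,P)/\mathcal E_{\rm opt}(P).$$

This is the standardized maximin criterion of experimental design [17].

Let $\ell_*$ be the unique maximizer of $\ell^3/(e^{\ell^2/2}-1)$. Its square is the positive root of $t=3(1-e^{-t/2})$, so $1.74<\ell_*^2<1.75$. Numerically $\ell_*\approx1.3223$. Put

$$A_*=\Big(1+J\,\frac{e^{\ell_*^2/2}-1}{\ell_*^3}\Big)^{-1}\approx0.5880,\qquad R_*=A_*^{-2}\approx2.892,$$

$$\nu_*=(1-p_*)\delta_0+p_*\delta_{\ell_*},\qquad p_*=\frac{1-A_*}{1-e^{-\ell_*^2/2}}\approx0.7069 .$$

By the definition of $\ell_*$,

$$(1-A_*)\,\ell^3e^{-\ell^2/2}/J\le A_*(1-e^{-\ell^2/2}),$$

with equality only at $0$ and $\ell_*$. Integration gives, for every $\nu$,

$$A_*\,A(\nu)+(1-A_*)\,B(\nu)\le A_*.\tag{13}$$

Hence $\min(A,B)\le A_*$. Equality holds only for $\nu_*$, for which $A=B=A_*$.

### 4.1. Lower bound

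**Theorem 2.** *Fix a feedback rule, a sequence with $N,\alpha\to\infty$, and $\varepsilon>0$. There is a prior $P$ for which the decoder (2) satisfies*

$$\limsup\ \mathbb E\min\{8,\ \mathrm{Err}/\mathcal E_{\rm fix}(P)\}\ \ge\ R_*-\varepsilon .$$

Because of the truncation, this excludes a ratio below $R_*$ both in expectation and with probability tending to one.

*Proof.* Put $F_A=\min\{8,A^{-2}\}$ and $F_B=\min\{8,B^{-2}\}$. These are continuous functions of $\nu$, and

$$A_*F_A(\nu)+(1-A_*)F_B(\nu)\ge R_*.\tag{14}$$

If neither truncation is active, (14) follows from (13) and Jensen's inequality. Otherwise it follows from $8A_*>8(1-A_*)>R_*$.

Given $x^0$, the unquantized measurements are i.i.d. $\mathcal N(0,r^2)$. So the distribution of $\nu_M$ depends on $x^0$ only through $r$. The fluctuations of $r$ could still reveal the prior, and we hide them by randomizing the scale.

Normalize $P_A$ and $P_B$ to unit second moment, and multiply the signal by $e^\sigma$ with $\sigma$ uniform on $[0,1]$. For either prior, $\ln r$ is $\sigma$ plus an independent term that tends to zero in probability. Its distribution therefore converges in total variation to the uniform one. So the two distributions of $\nu_M$ differ by $o(1)$ in total variation, and (14) gives

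$$\int_0^1\big[A_*\,\mathbb E_{A,\sigma}F_A(\nu_M)+(1-A_*)\,\mathbb E_{B,\sigma}F_B(\nu_M)\big]\,d\sigma\ge R_*-o(1).$$

By the reverse Fatou lemma, there are a fixed $\sigma$ and an index $i\in\{A,B\}$ with $\limsup\mathbb E_{i,\sigma}F_i(\nu_M)\ge R_*$. Pass to a subsequence on which this upper limit is attained and $\nu_M$ converges in distribution. Theorem 1 and Proposition 1 now give the result. ∎

### 4.2. An optimal rule

The following rule realizes any law $\nu$ on $[0,\infty)$ without knowledge of the prior. Its second step is the norm estimator of [3].

> **Algorithm: thresholding with target law $\nu$**
>
> 1. Take the first $\lceil\sqrt M\,\rceil$ measurements with $\lambda_\mu=1$. Let $T$ be the frequency of positive outputs.
> 2. Solve $H(-1/\hat r)=T$ for $\hat r>0$. Put $\hat r=1$ if there is no solution.
> 3. For each remaining measurement, draw $\ell$ from $\nu$ and use $\lambda_\mu=\hat r\ell$.
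> 4. Reconstruct by (2).

By the law of large numbers, $\hat r/r\to1$ and $\nu_M\to\nu$ in probability. Hence $\mathrm{Err}\to\mathcal E(\nu,P)$ in probability for every prior.

**Theorem 3.** *The regret satisfies the following.*

1. *$\mathcal R(\nu_*)=R_*$, and $\mathcal R(\nu)>R_*$ for every other threshold law.*
2. *Among point masses, the unique minimizer of $\mathcal R$ is $\delta_{\sqrt{3/e}}$, with regret $e^{3/e}$. Its frequency of positive outputs is $H(-\sqrt{3/e})\approx0.853$.*
3. *Centered Gaussian thresholds of any variance have regret at least $32\pi/e^3$.*

*All three statements remain true with $\mathcal E_{\rm fix}$ in place of $\mathcal E_{\rm opt}$.*

The main point is that no intermediate prior is worse than the two extremes. This rests on the next lemma, proved in Appendix B. Define two nondecreasing functions on $[0,\pi/2]$:

$$U_1(\beta)=\big(e^{-1}\cos^2\beta+n_0^2\sin^2\beta\big)^{1/2},\qquad U_3(\beta)=\max\{J,\ 2n_0\sin^3\beta\}.$$

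**Lemma 2.** *Every threshold law satisfies $k_1\le U_1$ and $k_3\le U_3$. If $\nu$ is $\nu_*$ or $\delta_{\sqrt{3/e}}$, then for every prior the solution of (5) satisfies*

$$k_1(\beta)\ge A(\nu)\,U_1(\beta),\qquad k_3(\beta)\ge A(\nu)\,U_3(\theta)\,\Gamma,\qquad\text{where }\ \Gamma=1+(1-\zeta)_+^2\tan^2\theta.\tag{15}$$

*Proof of Theorem 3.* For either benchmark, Proposition 1 gives

$$\mathcal R(\nu)\ge\min\{8,\ \min(A(\nu),B(\nu))^{-2}\}.$$

Together with (13), this proves the lower bounds in 1. For point masses, $A$ decreases in $\ell$ and $B$ increases up to $\sqrt3$. They cross at $\ell=\sqrt{3/e}$, where $A^{-2}=e^{3/e}$. This proves the lower bounds in 2. For Gaussian thresholds of variance $s^2$, we have $JB=2n_0s^3/(1+s^2)^2$. This is largest at $s^2=3$, where $B^{-2}=32\pi/e^3$, and 3 follows.

For the upper bounds, let $\nu^\circ$ be $\nu_*$ or $\delta_{\sqrt{3/e}}$, and mark its quantities with $\circ$. Fix a prior and a nondegenerate competitor $\nu$. It suffices to show that $W\ge A^\circ W^\circ$.

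*Case $\tau\le\tau^\circ$.* Here $S\ge S^\circ$, and $\beta\le\beta^\circ$ by Lemma 1. By (7) and Lemma 2,

$$W=\frac{\sqrt{2\pi}\,S}{k_1(\beta)}\ge\frac{\sqrt{2\pi}\,S^\circ}{U_1(\beta^\circ)}\ge A^\circ\frac{\sqrt{2\pi}\,S^\circ}{k_1^\circ(\beta^\circ)}=A^\circ W^\circ .$$

*Case $\tau>\tau^\circ$.* Here $\theta\le\theta^\circ$. We claim that $D\ge D^\circ/\Gamma^\circ$. If $\zeta^\circ\ge1$, then $D'(\tau^\circ)\ge0$ by (4), and the claim follows from convexity.

Otherwise let $q=d'(\tau^\circ)$. Convexity of $d$ and (4) give $d(\tau)-q\tau\ge S^\circ/d^\circ$. By Cauchy–Schwarz,

$$(c^2+q^2)\,D\ge(cS^\circ/d^\circ)^2 .$$

On the other hand, Lagrange's identity and (4) give

$$(c^2+q^2)\,D^\circ=(cS^\circ/d^\circ)^2+(D'(\tau^\circ)/2)^2=(cS^\circ/d^\circ)^2\,\Gamma^\circ .$$

This proves the claim. By (7) and Lemma 2,

$$W\ge\frac{4\sqrt{2\pi}}3\,\frac{D^\circ}{\Gamma^\circ\,U_3(\theta^\circ)}\ge A^\circ\,\frac{4\sqrt{2\pi}}3\,\frac{D^\circ}{k_3^\circ(\beta^\circ)}\ge A^\circ W^\circ .\qquad∎$$

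## 5. Conclusion

For Gaussian measurements and $\ell_1$ reconstruction with $N,M/N\to\infty$, choosing thresholds without the prior and without the matrix costs exactly a factor $R_*$, about $4.61$ dB, in the worst case. Zero thresholds are best against angular error, while thresholds near $\sqrt3$ are best against shrinkage. The outputs do not reveal which error dominates. The optimal compromise uses two levels, and a constant threshold with about $85.3\%$ positive outputs comes close to it, at $4.79$ dB.

We have not determined the regret at a fixed finite $\alpha$, or over narrower families such as Bernoulli–Gaussian priors alone.

## Appendix A. Proof of Theorem 1

### A.1. The local program

Put $\bar x=x^0/\|x^0\|$ and $\xi_\mu=\sqrt N(\Phi\bar x)_\mu$. Write

$$x=x^0+\|x^0\|\,w/\alpha,\qquad w=-a\bar x+v,\qquad v\perp\bar x .$$

Then $\mathrm{Err}=\|w\|^2$ at $x=\hat x$. The constraints of (2) become

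$$h(a)+\mathsf Gv\ge0,\qquad h_\mu(a)=\alpha|\xi_\mu+\ell_\mu|-a\,y_\mu\xi_\mu .$$

The rows of $\mathsf G$ are those of $\sqrt N\Phi$, restricted to $\bar x^\perp$ and multiplied by $y_\mu$. Conditionally on $(x^0,\xi,\ell)$, the matrix $\mathsf G$ is standard Gaussian.

The objective can be taken to be

$$f(w)=\alpha N^{-1/2}\big(\|\bar x+w/\alpha\|_1-\|\bar x\|_1\big),$$

which is convex and 1-Lipschitz. With $I$ the support of $x^0$, let

$$f_0(w)=N^{-1/2}\Big(\sum_{i\in I}\operatorname{sign}(x^0_i)\,w_i+\sum_{i\notin I}|w_i|\Big)=-c_Na+f_0(v),\qquad c_N=\frac{\|\bar x\|_1}{\sqrt N}.$$

Let $\epsilon_N$ be the fraction of indices with $0<|x_i^0|\le r/\sqrt\alpha$. In probability, $|I|/N\to\rho$, $c_N\to c$ and $\epsilon_N\to0$.

Only indices $i\in I$ with $|w_i|>\alpha|\bar x_i|$ contribute to $f-f_0$. If $\|w\|\le R$, there are at most $N(\epsilon_N+R^2/\alpha)$ of them. Hence on this ball

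$$0\le f-f_0\le2R\,(\epsilon_N+R^2/\alpha)^{1/2}.\tag{16}$$

### A.2. Averaging over the measurements

Let $K_M(a,b)=N^{-1}\sum_\mu\mathbb E_Z(h_\mu(a)+bZ)_-^2$. We claim that $K_M(a,b)-K_{\nu_M}(a,b)\to0$ in probability for each $(a,b)$.

Given the past, $\ell_\mu=\ell$ is fixed and $\xi_\mu$ is standard normal. Substitute $s=\alpha(\xi_\mu+\ell)$. Then $\alpha$ times the conditional mean of the $\mu$th summand is

$$\iint\varphi(s/\alpha-\ell)\,\varphi(z)\,\big((1-a/\alpha)|s|+a\ell\operatorname{sign}s+bz\big)_-^2\,ds\,dz.\tag{17}$$

Suppose that $|a|,|b|\le R$ and $\alpha\ge8R$. The integrand vanishes unless $|s|\le2R(|\ell|+|z|)$. In that region the product of the two densities is at most $e^{-(|\ell|+|z|)^2/8}$. By dominated convergence, (17) tends to $\frac13\varphi(\ell)\mathbb E|a\ell+bZ|^3$, uniformly in $\ell\in\mathbb R$.

The same domination with fourth powers bounds the second moment of each summand by $O(1/\alpha)$. The martingale part of $K_M$ thus has variance $O(M/(\alpha N^2))=O(1/N)$, which proves the claim.

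We now condition on $(x^0,\xi,\ell)$. By Skorokhod's representation theorem, it suffices to treat deterministic data for which $|I|/N\to\rho$, $c_N\to c$, $\epsilon_N\to0$, and $K_M\to K_\nu$ at rational points.

Put $G=\sqrt{K_\nu}$, and let $z$ be standard Gaussian in $\mathbb R^M$. The function $N^{-1/2}\|(h(a)+bz)_-\|$ is $|b|N^{-1/2}$-Lipschitz in $z$ and convex in $(a,b)$. Gaussian concentration and convexity give

$$N^{-1/2}\|(h(a)+bz)_-\|\to G(a,b)\tag{18}$$

in probability, uniformly on compact sets.

### A.3. Gaussian comparison

We use the following theorem [12,13]. Let $\mathsf G,z,g$ be independent and standard Gaussian, and let $\psi$ be continuous on a product $\mathcal W\times\mathcal Y$ of compact sets. Define

$$X=\min_{(a,v)\in\mathcal W}\max_{\eta\in\mathcal Y}\{\psi-\eta\cdot\mathsf Gv\},\qquad X'=\min_{(a,v)\in\mathcal W}\max_{\eta\in\mathcal Y}\{\psi-\|v\|\,z\cdot\eta-\|\eta\|\,g\cdot v\}.$$

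Then $\mathbb P(X<t)\le2\,\mathbb P(X'\le t)$. If both sets are convex and $\psi$ is convex–concave, then also $\mathbb P(X>t)\le2\,\mathbb P(X'\ge t)$. The extra variable $a$ is accommodated by applying the usual statement to $(\epsilon a,v)$ and letting $\epsilon\to0$.

Take $\psi=f(w)-\eta\cdot h(a)$ and $\mathcal Y=\{\eta\ge0:\|\eta\|\le L\}$, and let $L\to\infty$ at fixed $N$. By compactness, $X$ increases to the minimum of $f$ over the feasible points of $\mathcal W$. Likewise $X'$ increases to the minimum of $f$ on $\mathcal W$ under the auxiliary constraint

$$\max_{\eta\ge0,\ \|\eta\|=1}\ -\eta\cdot\big(h(a)+\|v\|z\big)\le g\cdot v.\tag{19}$$

Both probability inequalities survive this monotone limit. Constraint (19) is implied by $\|(h(a)+\|v\|z)_-\|\le g\cdot v$. It implies the same inequality with $(g\cdot v)_+$ on the right.

Realize $g$ as a standard Gaussian vector in $\mathbb R^N$, and fix $\tau>0$. Define

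$$\gamma_i=g_i-\tau\operatorname{sign}x_i^0\quad(i\in I),\qquad \gamma_i=\operatorname{sign}(g_i)(|g_i|-\tau)_+\quad(i\notin I).$$

Let $v_\tau$ be the projection of $\gamma/\sqrt N$ onto $\bar x^\perp$. Coordinatewise comparison gives

$$N^{-1/2}g\cdot v-\tau f_0(v)\le v_\tau\cdot v\qquad(v\perp\bar x),\tag{20}$$

with equality for positive multiples of $v_\tau$. By the law of large numbers, $\|v_\tau\|\to d(\tau)$ and $N^{-1/2}g\cdot v_\tau\to S(\tau)$.

### A.4. The saddle point

Let $\nu$ be nondegenerate. Then $G$ is $C^1$, strictly convex and homogeneous of degree $3/2$. Its convex conjugate $G^*$ is $C^1$, homogeneous of degree 3, and positive away from the origin.

The function $G^*(c\tau,d(\tau))/\tau$ diverges as $\tau\to0$ and as $\tau\to\infty$, so it has a minimizer $\tau$. Put $(a_0,b_0)=\nabla G^*(c\tau,d)$. This solves the first two equations of (5). Both coordinates are positive, because $G$ is convex and even in each variable. Stationarity in $\tau$ reads

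$$\tau(ca_0+d'b_0)=c\tau a_0+db_0-G(a_0,b_0),$$

which by (4) is the third equation. So a solution exists.

Let $(a_0,b_0,\tau)$ now be any positive solution. Put

$$Q(a,b)=\big(G(a,b)-c\tau a-d(\tau)b\big)/\tau .$$

Its unique minimizer is $(a_0,b_0)$. Call the minimum $V$. We work in a ball $\|w\|\le R$ with $R>\|(a_0,b_0)\|+1$.

*Upper bound.* Take $a=(1-\epsilon)a_0$ and $v=(1-\epsilon)b_0v_\tau/\|v_\tau\|$. By (5),

$$(1-\epsilon)^{3/2}G(a_0,b_0)<(1-\epsilon)\,b_0S/d .$$

So by (18), this point satisfies (19) with probability tending to one. By (16) and equality in (20), its objective tends to $(1-\epsilon)V$. By comparison, the true minimum over the ball is at most $V+o(1)$ in probability.

*Lower bound.* By (18), every point of the ball satisfying (19) has $G(a,\|v\|)\le N^{-1/2}(g\cdot v)_++o(1)$. If $g\cdot v<0$, this forces $\|v\|=o(1)$. So in all cases $G(a,\|v\|)\le N^{-1/2}g\cdot v+o(1)$. Then (16) and (20) give, uniformly over these points,

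$$f(w)\ge Q(a,\|v\|)-o(1).$$

Apply the first comparison inequality to the compact part of the ball where $(a,\|v\|)$ is at distance at least $\epsilon$ from $(a_0,b_0)$. With probability tending to one, the true minimum there exceeds $V$ by a positive constant.

Thus every minimizer over the ball has $(a,\|v\|)\to(a_0,b_0)$ and lies in the interior. By convexity these are all the global minimizers. Hence $\mathrm{Err}\to a_0^2+b_0^2$.

Every $\nu$ is the limit of $\nu_M$ for some rule, and the argument applies to any positive solution of (5). So $(a_0,b_0)$ is unique, and the first equation of (5) then determines $\tau$.

*Degenerate laws.* Here $G(a,b)\le|b|^{3/2}$ for all $a$. Take $v=b\,v_1/\|v_1\|$ with a fixed $b>0$ so small that $b^{1/2}<S(1)/d(1)$. For each fixed $a$, (19) holds with probability tending to one, and the objective is at most $-ca+b+o(1)$. By comparison, the true minimum tends to $-\infty$ in probability. Since $f$ is 1-Lipschitz and $f(0)=0$, we get $\mathrm{Err}\to\infty$. ∎

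## Appendix B. Proof of Lemma 2

### B.1. Gaussian moments

For $u\ge0$ we have

$$m_1^2\le u^2+n_0^2,\qquad (m_1+n_0)^2\ge u^2+4n_0^2,\tag{21}$$

$$m_3'\ge u\max\{6n_0,\,3m_1\},\qquad m_3\ge\max\{u^3+3u,\ 2n_0(1+\tfrac32u^2)\},\tag{22}$$

$$m_3\le(u^2+2)^{3/2},\qquad m_3\le2n_0(1+u^2)^{3/2}.\tag{23}$$

Comparing a square with its circumscribed disc gives $p(u)^2\le1-e^{-u^2}$. The first part of (21) then follows from (6) and Cauchy–Schwarz.

For the second part with $u\ge3/2$, use $m_1\ge u$. For $u\le3/2$, integrate $m_1''\ge n_0(1-u^2/2)$ twice to get $m_1\ge n_0(1+0.4u^2)$, and note that $1.6\,n_0^2>1$.

The bounds (22) follow from (6), $m_1\ge n_0$, and $m_3\ge\mathbb E(u+Z)^3$.

The first part of (23) is Nelson's hypercontractive inequality $\|u+Z\|_{L^3}\le\|u+\sqrt2Z\|_{L^2}$ [18]. For the second part, $m_3''$ increases, so $m_3'(u)/u$ increases and $m_3$ is convex in $u^2$. Jensen's inequality gives $m_3(u)\le\mathbb E\,m_3(u|Z|)=2n_0(1+u^2)^{3/2}$.

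### B.2. Upper bounds for all laws

It suffices to treat $\nu=\delta_\ell$. By (21),

$$k_1^2\le e^{-\ell^2}(\ell^2\cos^2\beta+n_0^2\sin^2\beta)\le U_1^2 .$$

Put $s=\tan^2\beta$. By (23) and the definition of $J$,

$$k_3\le e^{-\ell^2/2}\Big(\frac{\ell^2+2s}{1+s}\Big)^{3/2}\le\frac{Je^{s}}{(1+s)^{3/2}},$$

$$k_3\le2n_0\,e^{-\ell^2/2}\Big(\frac{\ell^2+s}{1+s}\Big)^{3/2}\le\frac{2n_0Je^{s/2}}{(1+s)^{3/2}}.$$

Both right-hand sides are log-convex in $s$. The first is at most $J$ at $s=0$ and $s=1$. The second is below $0.94J$ at $s=1$ and $s=3$. So $k_3\le J$ for $s\le3$.

For $s\ge3$, the middle expression of the second line decreases in $\ell^2$. Its value at $\ell=0$ is $2n_0\sin^3\beta$. Hence $k_3\le U_3$.

### B.3. Lower bounds for the two special laws

Let $\ell$ be the nonzero level and put $\chi=\ell^3/J-1$.

- For $\nu_*$ we have $1.74<\ell^2<1.75$ and $0.97<\chi<1$.
- For the point mass we have $\ell^2=3/e\in(1.10,1.11)$ and $\chi=0$.

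Both laws satisfy $A=B$. So with $t=\cot\beta$ and $u=\ell t$,

$$k_j(\beta)=A\sin^j\!\beta\ \frac{\chi\,m_j(0)+m_j(u)}{1+\chi}.\tag{24}$$

*Step 1: $k_1(\beta)\ge AU_1(\beta)$.* For $\nu_*$, the fraction in (24) is at least $(n_0+m_1)/2\ge(n_0^2+u^2/4)^{1/2}$ by (21), and $\ell^2/4>1/e$. For the point mass, (21) and $2(m_1^2+n_0^2)\ge(m_1+n_0)^2$ give $m_1^2\ge n_0^2+u^2/2$, and $\ell^2/2>1/e$.

*Step 2: $k_3(\beta)\ge AJ$.* By (24), this is equivalent to

$$2n_0\chi+m_3(u)\ge(u^2+\ell^2)^{3/2}.$$

For $u\le1/2$ it follows from $2n_0(1+\chi)\ge(\ell^2+1/4)^{3/2}$. The two sides of this last inequality are separated by $3$ for $\nu_*$, and by $1.59$ for the point mass.

For $u\ge1/2$, use $m_3\ge u^3+3u$. The function $u^3+3u-(u^2+\ell^2)^{3/2}$ increases, because $\ell^2\le2$. At $u=1/2$ we have $u^3+3u=13/8>2n_0$, so the same numerical inequality suffices.

*Step 3: $k_3(\beta)\ge2n_0A\sin^3\theta$.* By (9) and (22),

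$$\cot\theta=\frac{\ell\,m_3'(u)}{6(\chi n_0+m_1(u))}\ge\frac{\ell^2t}{2+\chi}\ge0.55\,t.\tag{25}$$

By (22) and (24), $k_3(\beta)\ge2n_0A\sin^3\beta\,(1+1.3t^2)$. Now $\sin^{-2}\beta=1+t^2$ and $\sin^{-2}\theta\ge1+0.3t^2$. The claim therefore follows from

$$(1+1.3t^2)^2(1+0.3t^2)^3\ge(1+1.3t^2)^2(1+0.9t^2)\ge(1+t^2)^3 .$$

*Step 4: the factor $\Gamma$.* Steps 2 and 3 prove the second part of (15) whenever $\zeta\ge1$.

For $\nu_*$ this is always the case. Indeed, (21) and Cauchy–Schwarz give

$$\frac{(1+\chi)k_1}{A}\le n_0\sin\beta+\sqrt{\ell^2-(\ell^2-n_0^2)\sin^2\beta}\le\frac{\ell^2}{\sqrt{\ell^2-n_0^2}}<1.67 .$$

Step 2 gives $(1+\chi)k_3/A\ge\ell^3>2.29$. So $\zeta>1$ by (10).

For the point mass, suppose that $\zeta<1$, and put $s=\tan^2\beta$. By (10), $\zeta\ge\frac34(\ell^2+2s)/(1+s)$. Hence $\zeta>0.825$ and $s<0.35$. By (25), $\tan^2\theta\le s/0.3<1.2$. So $U_3(\theta)=J$ and $\Gamma\le1+0.11s$. Finally, $m_3\ge u^3+3u$ gives

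$$k_3(\beta)\ge AJ\,\frac{1+es}{(1+s)^{3/2}}\ge AJ\,(1+0.11s).$$

The last inequality holds on $[0,0.35]$ because $(1+s)^{3/2}(1+0.11s)$ is convex and is at most $1+es$ at both endpoints. ∎

## References

[1] Candès E J, Romberg J and Tao T 2006 *IEEE Trans. Inf. Theory* **52** 489

[2] Boufounos P and Baraniuk R 2008 *Proc. 42nd Annu. Conf. Inf. Sci. Syst.* 16

[3] Knudson K, Saab R and Ward R 2014 One-bit compressive sensing with norm estimation, arXiv:1404.6853

[4] Xu Y and Kabashima Y 2016 Statistical mechanics analysis of thresholding 1-bit compressed sensing, arXiv:1605.01867

[5] Matsumoto N and Mazumdar A 2022 Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing, arXiv:2207.03427

[6] Chen J and Yuan M 2024 Optimal quantized compressed sensing via projected gradient descent, arXiv:2407.04951

[7] Chen J, Mazumdar A and Yuan M 2026 Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals, arXiv:2607.06750

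[8] Barbier J, Krzakala F, Macris N, Miolane L and Zdeborová L 2017 Optimal errors and phase transitions in high-dimensional generalized linear models, arXiv:1708.03395

[9] Xu Y, Kabashima Y and Zdeborová L 2014 *J. Stat. Mech.* P11015

[10] Slawski M and Li P 2016 Linear signal recovery from $b$-bit-quantized linear measurements, arXiv:1607.02649

[11] Kipnis A and Duchi J C 2019 Mean estimation from one-bit measurements, arXiv:1901.03403

[12] Gordon Y 1985 Some inequalities for Gaussian processes and applications *Israel J. Math.* **50** 265

[13] Thrampoulidis C, Oymak S and Hassibi B 2015 Regularized linear regression: a precise analysis of the estimation error *Proc. 28th Conf. on Learning Theory* 1683

[14] Amelunxen D, Lotz M, McCoy M B and Tropp J A 2014 *Inf. Inference* **3** 224

[15] Kamilov U S, Bourquard A, Amini A and Unser M 2012 *IEEE Signal Process. Lett.* **19** 607

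[16] Baraniuk R, Foucart S, Needell D, Plan Y and Wootters M 2014 Exponential decay of reconstruction error from binary measurements of sparse signals, arXiv:1407.8246

[17] Dette H 1997 *J. R. Stat. Soc. B* **59** 97

[18] Nelson E 1973 *J. Funct. Anal.* **12** 211
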